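\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{VAR}}

\title{Inbound Replenishment and Outbound Dispatch under Renewal-Type Consolidation Policies: An Exact Cost Comparison for Poisson Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A warehouse facing Poisson demand consolidates its outbound shipments. Whenever a shipment exceeds its stock, it replenishes instantly to an order-up-to level. Both operations carry fixed charges, and holding and waiting costs are linear. Wei, \c{C}etinkaya and Cline ranked the quantity-based, hybrid and time-based policies by cost in this model, approximately and at equal dispatch and replenishment frequencies. We give an exact comparison. For all cost parameters, the best quantity-based policy is optimal among all renewal-type policies, that is, policies that repeat an arbitrary stopping rule which does not look at the stock. At equal frequencies, and for a mean load of at least two, the quantity-based policy has strictly lower inventory and cost than the hybrid and time-based policies. For fixed costs and dispatch rules, the full three-way ranking holds exactly once replenishment cycles are long enough, when frequencies are equalized by mixing two adjacent order-up-to levels. For short cycles the ranking can be completely reversed.
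\end{abstract}

\section{Introduction and Motivations}

A warehouse that pays a fixed charge for each outbound truck has reason to hold orders and ship them together. If inbound deliveries also carry a fixed charge, the rule that releases shipments affects how much stock is carried and how often it is replenished. This interaction is central to the vendor-managed inventory model of \cite{CL00}.

Three release rules are standard. A quantity-based policy (QP) dispatches when $q$ orders have accumulated. A time-based policy (TP) dispatches every $T$ time units. A hybrid policy (HP) dispatches when $q_H$ orders have accumulated or $T_H$ time units have passed, whichever happens first. The main theorem of Wei, \c{C}etinkaya and Cline \cite[Theorem 14]{WCC} compares their long run average costs. It states that, for equal expected consolidation and replenishment cycle lengths,
\begin{equation}
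AC_{QP}\lesssim AC_{HP}\lesssim AC_{TP}. \label{eq:old}
\end{equation}
The symbol $\lesssim$ reflects an approximation of a renewal function, for which no error bound is given.

This leaves three questions. Which of the inequalities in \eqref{eq:old} are true without approximation? Does QP remain best when each policy is free to choose its own frequencies? Can some other release rule do better than all three? The second question is not settled by a comparison at equal frequencies. A QP has an integer load and an integer number of dispatches per replenishment, so random loads reach many pairs of frequencies that no QP can reach. We address all three questions, the last one for release rules that do not depend on the stock level.

Section \ref{sec:lit} reviews earlier work and summarizes the results. Section \ref{sec:model} sets up the model and derives an exact inventory identity. Section \ref{sec:comp} contains the comparisons, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

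\section{Previous Literature and Our Contributions}\label{sec:lit}

\subsection{Related Literature on Pure Consolidation Practices}

Without inventory, consolidation is a stochastic clearing problem \cite{Stidham}. The three standard policies were compared by simulation in \cite{HB94}, and their service performance was studied in \cite{CMW14}. The general class of renewal-type policies is analyzed in \cite{WCCpure}. For a fixed dispatch frequency, that paper proves that QP has the least average order delay in the class, and that HP has less delay than TP. In the pure model the corresponding cost ranking follows at once. We use its martingale formulas for the length and the waiting time of a consolidation cycle.

\subsection{Related Literature on Integrated Consolidation Practices}

The integrated model under TP was introduced in \cite{CL00} with an approximate cost function, and an exact optimization procedure was given in \cite{Axsater}. The model under QP is solved in \cite{CML06}, where the three policies are compared numerically. Under a different, reorder-point and lot-size, replenishment rule, Chen, Wang and Xu \cite{CWX05} found that quantity-based consolidation can outperform time-based consolidation while the reverse does not occur.

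The closest work is \cite{WCC}. It gives the exact cost of HP and exact delay comparisons. For the average inventory rate it obtains the approximate relation $AIR_{TP}\approx AIR_{HP}\gtrsim AIR_{QP}$, from which \eqref{eq:old} is deduced. We know of no exact counterpart of these two relations, and of no optimality result for QP among renewal-type policies in the integrated model.

Two further sources are relevant. Our inventory identity is an equality form of Lorden's overshoot inequality \cite{Lorden}, and it uses the same second-moment calculation. For deterministic demand, \cite{CL02} shows that the optimal dispatch schedule is nonstationary. This explains why some restriction on the release rule is needed (Remark \ref{rem:stock}).

\subsection{Overview of Our Results and Practical Insights}

All results concern the Poisson model of Section \ref{sec:model}.
\begin{enumerate}
\item Our main result is that the best QP is optimal among all renewal-type policies and all order-up-to levels, for all cost parameters (Theorem \ref{thm:main}). No approximation is made, and no frequencies are matched. The search over this class thus reduces to minimizing an explicit function of two integers.
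\item At matched frequencies with mean load $q\ge2$, QP has strictly less inventory and cost than HP and TP. If the holding cost rate is at most the waiting cost rate, QP costs no more than any matched renewal-type policy (Theorems \ref{thm:AIR} and \ref{thm:matched}). Neither condition can be dropped.
\item For fixed costs and dispatch rules, matched by mixing adjacent order-up-to levels, \eqref{eq:old} holds with strict inequalities for all sufficiently long replenishment cycles. It is false as a general exact statement, and both inequalities can be reversed at once (Theorem \ref{thm:HPTP}).
\end{enumerate}

\section{Integrated Model under Renewal-Type Policies}\label{sec:model}

\subsection{Problem Setting and Underlying Stochastic Processes}

The system is that of \cite{CL00,WCC}. Unit orders arrive as a Poisson process of rate $\lambda$. A replenishment is instantaneous and costs $A_R\ge0$ plus $c_R$ per unit. A dispatch clears all waiting orders and costs $A_D\ge0$ plus $c_D$ per unit. Stock costs $h>0$, and a waiting order costs $\omega>0$, per unit of time.

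A \emph{renewal-type policy} consists of a release rule and an integer order-up-to level $Q\ge0$. The release rule is a stopping time $\tau$, with $0<\E[\tau]<\infty$, of the demand observed since the last dispatch. It may use independent randomization, and it is applied afresh after every dispatch. If a load exceeds the stock, the warehouse replenishes so that $Q$ units remain after the dispatch. The class contains QP, TP and HP, as well as their variants that start the clock at the first order or skip empty dispatches.

The successive loads $N_1,N_2,\ldots$ are independent copies of a random variable $N$. Write $p_x=\Prob(N=x)$ and $\mu=\E[N]$. By \cite[Eqs.~(3) and (4)]{WCCpure}, a consolidation cycle has expected length $\mu/\lambda$ and expected cumulative waiting $\E[N(N-1)]/(2\lambda)$. We assume $\E[N^2]<\infty$, since otherwise the cost is infinite.

Let $S_0=0$ and $S_k=N_1+\cdots+N_k$. A replenishment cycle is described by
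\[
K=\min\{k:S_k>Q\},\qquad S=S_K,\qquad Z=Q-S_{K-1},\qquad X=S-Q=N_K-Z .
\]
Thus $K$ is the number of dispatches and $S$ is the replenishment quantity. At the last dispatch, $Z\ge0$ is the leftover stock and $X\ge1$ is the shortfall.

\subsection{Model Formulation: Fundamental Expressions}

Put
\[
\nu=\E[K],\qquad R=\E[S]=\mu\nu,\qquad b=\frac{\E[N(N-1)]}{2\mu}=\frac{\mu-1}{2}+\frac{\Var[N]}{2\mu}.
\]
The event $\{K\ge k\}$ and the stock $Q-S_{k-1}$ are independent of the $k$-th consolidation cycle. Wald's equation and the renewal reward theorem therefore give
\begin{align}
AIR&=\frac1\nu\,\E\Big[\sum_{k=0}^{K-1}(Q-S_k)\Big],\label{eq:AIR}\\
AC&=\lambda(c_R+c_D)+\frac{\lambda A_R}{R}+\frac{\lambda A_D}{\mu}+h\,AIR+\omega b.\label{eq:AC}
\end{align}
Our analysis is organized around the leftover stock, through
\[
J=\E[KZ]\qquad\text{and}\qquad \Delta=J/\nu\ge0 .
\]

\begin{lem}\label{lem:identity}
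Every renewal-type policy satisfies
\begin{align}
AIR&=\frac{Q+\Delta}{2},\label{eq:id1}\\
AIR+b&=\frac{\E[S(S-1)]}{2R}+\Delta.\label{eq:id2}
\end{align}
\end{lem}

Eliminating $AIR$ gives
\begin{equation}
\E[X]+\frac{\Var[X]}{R}+\Delta=2b+1=\frac{\E[N^2]}{\mu}.\label{eq:lorden}
\end{equation}
Dropping the second and third terms yields the inequality of \cite{Lorden}.

\begin{rem}\label{rem:empty}
Suppose that empty dispatches are deleted, so that $N$ is conditioned to be positive. For every $i$, the expected number of indices $k$ with $S_k=i$ is multiplied by $1-p_0$, while $\mu$ is divided by $1-p_0$. Hence $R$, $AIR$ and $b$ are unchanged, and so is $\Delta$ by \eqref{eq:id1}. The cost \eqref{eq:AC} falls by $\lambda A_Dp_0/\mu$.
\end{rem}

\section{Comparative Analysis}\label{sec:comp}

\subsection{Expressions and Conventions Used for Comparisons}

Let $QP(n,q)$ be the policy with $N\equiv q$ and $Q=(n-1)q$, where $n$ and $q$ are positive integers. As in \cite{CML06}, it has $AIR_{QP}=(n-1)q/2$ and
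\begin{equation}
AC_{QP}(n,q)=\lambda(c_R+c_D)+\frac{\lambda A_R}{nq}+\frac{\lambda A_D}{q}+\frac{h(n-1)q}{2}+\frac{\omega(q-1)}{2}.\label{eq:QP}
\end{equation}
This tends to infinity with $nq$, so it has a minimum $AC^*_{QP}$.

Under HP we have $N=\min(Y,q_H)$, where $Y$ is Poisson with mean $\theta=\lambda T_H$. TP is the case $q_H=\infty$, $\theta=\lambda T$. We call a policy \emph{matched to $(n,q)$} if $\mu=q$ and $\nu=n$. It then has the same expected cycle lengths, replenishment cost and dispatch cost as $QP(n,q)$.

\begin{rem}
It is noted in \cite{WCC} that an exact match may fail to exist. For a TP with a fixed level $Q$, it never exists. Indeed, if $\lambda T=q$, then
\[
\nu=\sum_{i=0}^{Q}\frac{q^i}{i!}\sum_{k\ge0}k^iz^k,\qquad z=e^{-q}.
\]
This is a nonconstant rational function of $z$ with rational coefficients. Since $z$ is transcendental, $\nu$ is irrational.
\end{rem}

We therefore also allow $Q$ to be drawn independently from a finite set at each replenishment. The expectations defining $\nu$, $R$, $J$ and $AIR$ then include this draw. Eq.~\eqref{eq:AC} remains valid. So does \eqref{eq:id2}, which is linear in these expectations after multiplication by $R$. The cost is a weighted average of the costs at the fixed levels.

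For HP and TP with $\mu=q$, the value of $\nu$ at level $Q$ increases to infinity, starting from $1/(1-e^{-\theta})<2$ at $Q=0$. Hence every $n\ge2$ can be matched by mixing two adjacent levels.

\subsection{Properties of the Leftover Stock and of Integer Rounding}

Two lemmas prepare the main theorem. The first shows that variation among the loads forces stock to be left over. We write $\E[V;A]$ for $\E[V1_A]$ and define
\[
\bar G(u)=\Prob(N>u),\qquad \phi(x)=\E[(x-N)^+],\qquad w(u)=\sum_{k\ge0}(k+1)\Prob(S_k=Q-u).
\]

\begin{lem}\label{lem:paths}
Suppose that $p_0=0$ and that the level $Q\ge1$ is fixed. For $x\ge1$ let
\[
\alpha_x=\E[K-1;\,Z=0,\,N_{K-1}=x],\qquad \beta_x=\E[K;\,Z=0,\,N_{K-1}=x].
\]
\begin{enumerate}
\item[(a)] We have $J=\sum_{u\ge1}u\bar G(u)w(u)$, $\alpha_x=p_xw(x)$, $\alpha_x\le\beta_x\le2\alpha_x$ and $\sum_x\beta_x\ge\nu-J$.
\item[(b)] $\sum_x\beta_x\phi(x)\le J$.
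\item[(c)] $\E[KZ\mid K,S]\ge S-KX$.
\item[(d)] $\E[(KX-S)^+;\,X\le d]\le\phi(d)J$ for every integer $d\ge1$.
\end{enumerate}
\end{lem}

The second lemma bounds what a cycle can gain over all QPs when its total quantity $s$ is not a multiple of its number of dispatches $k$.

\begin{lem}\label{lem:round}
Let $F$ be a monic quadratic with $F(0)\ge0$. Let $\psi$ be convex on $[1,\infty)$ and linear between consecutive integers. For real $s\ge k>0$ put
\[
\Psi(k,s)=F(s)+k\psi(s/k),\qquad \ell(k,s)=\max\{0,-\Psi(k,s)\}.
\]
Assume that $\Psi(n,nq)\ge0$ for all positive integers $n,q$. Then the following hold for all integers $s\ge k\ge1$ and $y\ge1$.
\begin{enumerate}
\item[(a)] $\ell(k,s)\le\lfloor k^2/4\rfloor$ and $\ell(k,s)\le s/4$.
\item[(b)] $\ell(k,s)\le y(s-ky)$ if $s\ge ky$, and $\ell(k,s)\le(y-1)(ky-s)$ if $s\le ky$.
\item[(c)] If $\Psi(\nu,\mu\nu)\le0$ for some real $\mu,\nu\ge1$, then $\ell(k,s)\le\mu k/\sqrt2$ and $\ell(k,s)\le\mu(k-1)$.
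\end{enumerate}
\end{lem}

\subsection{Comparative Results}

\subsubsection{Inventory Comparison}

We first make the inventory advantage of QP in \cite[Theorem 11]{WCC} exact.

\begin{thm}\label{thm:AIR}
Let $q\ge2$. Every HP and every TP matched to $(n,q)$ satisfies
\[
AIR>AIR_{QP}=(n-1)q/2 .
\]
\end{thm}

\subsubsection{Cost Comparison at Matched Frequencies}

\begin{thm}\label{thm:matched}
Every renewal-type policy matched to $(n,q)$ satisfies
\begin{equation}
AC-AC_{QP}(n,q)=h\Big(\frac{\Var[S]}{2nq}+\Delta\Big)+(\omega-h)\frac{\Var[N]}{2q}.\label{eq:gap}
\end{equation}
In particular, $AC\ge AC_{QP}(n,q)$ whenever $h\le\omega$. If the policy is an HP or a TP and $q\ge2$, then for all $h,\omega>0$,
\[
AC>AC_{QP}(n,q)+\omega\frac{\Var[N]}{2q}.
\]
\end{thm}

\begin{rem}
The condition $h\le\omega$ is sharp for the general class. Let $n$ be even and $Q=(n-2)q$, and let a fair coin choose between the loads $0$ and $2q$. This policy is matched to $(n,q)$ and has $\Var[S]=\Delta=0$. The difference \eqref{eq:gap} is then $(\omega-h)q/2$.
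\end{rem}

The relation between HP and TP is less uniform.

\begin{thm}\label{thm:HPTP}
Let HP and TP each use one order-up-to level or a mixture of two adjacent levels.
\begin{enumerate}
\item[(a)] Fix the costs and integers $q_H>q\ge1$, and match HP and TP to $(n,q)$. Let $\sigma_H^2$ be the variance of the HP load. As $n\to\infty$, both policies have $AIR=(nq-1)/2+o(1)$, and
\[
AC_{HP}-AC_{QP}\to\frac{h(q-1)}2+\frac{\omega\sigma_H^2}{2q},\qquad
AC_{TP}-AC_{HP}\to\frac{\omega(q-\sigma_H^2)}{2q}.
\]
Both limits are positive, so $AC_{QP}<AC_{HP}<AC_{TP}$ for all sufficiently large $n$.
\item[(b)] Match HP, with $q_H\ge3$, and TP to $(n,q)=(2,1)$. Then $AIR_{TP}<AIR_{HP}<AIR_{QP}$. Hence $AC_{TP}<AC_{HP}<AC_{QP}$ when $h/\omega$ is sufficiently large.
\item[(c)] There is a sequence of pairs of an HP and a TP, with equal $\mu$ and equal $\nu$ within each pair, along which $AC_{HP}-AC_{TP}\to+\infty$ for every fixed $h,\omega>0$. Along this sequence $\mu\to\infty$ and $\nu\to3/2$.
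\end{enumerate}
\end{thm}

\begin{rem}
Part (b) shows that $q\ge2$ is needed in Theorem \ref{thm:AIR} and in the last claim of Theorem \ref{thm:matched}. Part (a) measures the error behind \eqref{eq:old}. The approximation used in \cite{WCC} for both policies is $AIR\approx(nq-1)(n+2)/(2n)$, which exceeds the true value by $q+o(1)$.
\end{rem}

\subsubsection{Cost Comparison at Unrestricted Frequencies}

Our main result requires neither matching nor a relation between $h$ and $\omega$.

\begin{thm}\label{thm:main}
For all $\lambda,h,\omega>0$ and $A_R,A_D\ge0$, every renewal-type policy satisfies
\[
AC\ \ge\ AC^*_{QP}+\frac{\lambda A_Dp_0}{\mu}.
\]
Thus the best QP is optimal among renewal-type policies. If $A_D>0$, it is strictly cheaper than every HP and every TP.
\end{thm}

\begin{rem}
The idea of the proof is as follows. By \eqref{eq:id2}, when $h\le\omega$, each replenishment cycle can be charged at least the cost of a QP with the possibly fractional load $S/K$, plus a charge for leftover stock. A fractional load can beat every integer load. It arises only from unequal loads, however, and unequal loads create leftovers. Lemmas \ref{lem:paths} and \ref{lem:round} show that the expected charge covers the expected gain.
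\end{rem}

\begin{rem}\label{rem:stock}
The theorem does not extend to release rules that look at the stock. Take $\lambda=h=\omega=1$, $A_R=3$ and $A_D=c_R=c_D=0$, so that $AC^*_{QP}=2$. In the spirit of \cite{CL02}, keep one unit and ship the first order at once. Then wait for two more orders, replenish, and ship both. The average cost is $(3+1+1)/3=5/3$.
\end{rem}

\section{Conclusion}\label{sec:concl}

With Poisson demand, linear holding and waiting costs, and instantaneous order-up-to replenishment, no renewal-type policy costs less than the best QP. The case for a time limit in this model must therefore rest on service, such as a guarantee on the maximum delay. When a time limit is required, HP is not automatically cheaper than TP at the same frequencies. For short replenishment cycles the two should be compared through the exact cost \eqref{eq:AC}.

We have not found an explicit threshold for $n$ in Theorem \ref{thm:HPTP}(a). Positive lead times and non-Poisson demand also remain to be studied.

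\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:identity}}
\begin{proof}
The event $\{K=k\}=\{S_{k-1}\le Q<S_k\}$ is unchanged when the order of $N_1,\ldots,N_{k-1}$ is reversed. Hence
\[
\E[S_j;K=k]=\E[S_{k-1}-S_{k-1-j};K=k],\qquad 0\le j<k .
\]
Summing over $j$ and $k$ gives $2\E[\sum_{j<K}S_j]=\E[KS_{K-1}]=Q\nu-J$. Together with \eqref{eq:AIR}, this proves \eqref{eq:id1}.

Next, $S(S-1)=\sum_{k\le K}\big(N_k(N_k-1)+2N_kS_{k-1}\big)$. The load $N_k$ is independent of $S_{k-1}$, which determines the event $\{K\ge k\}$. Therefore
\[
\E[S(S-1)]=2Rb+2R(Q-AIR).
\]
By \eqref{eq:id1}, $Q-AIR=AIR-\Delta$, and \eqref{eq:id2} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:paths}}
\begin{proof}
(a) Since $\{K=k+1,Z=u\}=\{S_k=Q-u,\,N_{k+1}>u\}$, we have $\E[K;Z=u]=\bar G(u)w(u)$. This gives the formula for $J$. Also,
\[
\sum_x\beta_x=\nu-\E[K;Z\ge1]\ge\nu-J .
\]
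Because loads are positive,
\[
\{K=k+2,\,Z=0,\,N_{K-1}=x\}=\{S_k=Q-x,\,N_{k+1}=x\}.
\]
Hence $\alpha_x=p_xw(x)$ and $\beta_x=p_x\sum_{k\ge0}(k+2)\Prob(S_k=Q-x)$, so that $\alpha_x\le\beta_x\le2\alpha_x$.

(b) For $1\le y<x$, consider the event $\{S_k=Q-x,\,N_{k+1}=y,\,N_{k+2}=x\}$. On this event $K=k+2$ and $Z=x-y$. The events are disjoint for distinct triples $(k,y,x)$. Their total contribution to $\E[KZ]$ is $\sum_x\beta_x\phi(x)$.

(c) Fix $k$ and $s>Q$ with $\Prob(K=k,S=s)>0$, and put $x=s-Q$. Then $\{K=k,S=s\}=\{S_k=s,N_k\ge x\}$, and $Z=N_k-x$ on this event. By exchangeability,
\[
\E[N_k\mid S_k=s,N_k\ge x]\ge\E[N_k\mid S_k=s]=s/k .
\]

(d) Since $N_K\ge X$, we have $(KX-S)^+\le\sum_{j<K}(X-N_j)^+$. Consider one term of this sum. Let $N_j=x$ and $N_K=y$, and suppose that the other $k=K-2$ loads add up to $Q-u$. Then $u=Z+x\ge1$ and $X-x=y-u$. There are $k+1$ possible positions $j$. The term contributes only if $y>u$, and on $\{X\le d\}$ it is at most $(d-x)^+$. Therefore
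\[
\E[(KX-S)^+;X\le d]\le\sum_{u\ge1}w(u)\bar G(u)\sum_xp_x(d-x)^+\le\phi(d)J.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
Let $c\ge1$ be an integer. The monic quadratic $F(s)+s\psi(c)/c$ is nonnegative at $s=0,c,2c,\ldots$. Hence
\begin{equation}
\Psi(s/c,s)\ge-c^2/4\qquad\text{for all real }s>0.\label{eq:ray}
\end{equation}
Let $k,q\ge1$ be integers and let $s\in[kq,k(q+1)]$ be real. Put $\eta=q(k(q+1)-s)/s\in[0,1]$. Since $\psi$ is linear on $[q,q+1]$,
\[
\Psi(k,s)=\eta\,\Psi(s/q,s)+(1-\eta)\,\Psi(s/(q+1),s).
\]
By \eqref{eq:ray},
\begin{equation}
-4\Psi(k,s)\le(q+1)^2-\eta(2q+1)\le(q+1)^2.\label{eq:cell}
\end{equation}

From now on $s$ is an integer, and we may assume $\ell=\ell(k,s)>0$. Then $s=kq+r$ with $q\ge1$ and $0<r<k$. On $[kq,k(q+1)]$, the function $\Psi(k,\cdot)$ is a monic quadratic that is nonnegative at both ends. Its roots $s_1<s<s_2$ therefore lie in this interval, and
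\[
\ell=(s-s_1)(s_2-s),\qquad s-s_1\le r,\qquad s_2-s\le k-r .
\]
Applying \eqref{eq:cell} at the midpoint of the roots gives $s_2-s_1\le q+1$.

(a) We have $\ell\le r(k-r)\le\lfloor k^2/4\rfloor$. If $k\le q$, then $4\ell\le k^2\le s$. If $k\ge q+2$, then $4\ell\le(q+1)^2\le s$. If $k=q+1$, then $s\le q(q+2)\le q(2q+1)$, so $\eta(2q+1)\ge k-r$. In that case \eqref{eq:cell} gives $4\ell\le(q+1)^2-(k-r)=s$.

(b) Let $v$ be either $s-s_1$ or $s_2-s$. Then $\ell\le v(q+1-v)\le q\max(v,1)$. Hence $\ell\le q\min(r,k-r)$.

If $s\le ky$, then $q\le y-1$ and $k-r\le ky-s$, which gives the second bound. If $s\ge ky$ and $q=y$, then $\ell\le qr=y(s-ky)$. If $q>y$, then $s-ky\ge s/(y+1)$, so $y(s-ky)\ge s/2\ge\ell$ by (a).

(c) We first show that $\ell\le2\mu^2$. Put $R=\mu\nu$, $c=\lfloor2\mu\rfloor$ and $z=c/\mu$. Since $c\ge2$ and $\mu<(c+1)/2$, we have $c-\mu>1/2$ and $4/3<z\le2$. Thus $z^3-8(z-1)=(z-2)(z^2+2z-4)\le0$. With $t_0=\mu/(c-\mu)\ge1$, this says that
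\begin{equation}
(1+t_0)\frac{c^2}{4}=\frac{c^3}{4(c-\mu)}\le2\mu^2.\label{eq:t0}
\end{equation}

If $k\le c$ or $s\le ck$, then $\ell\le c^2/4\le\mu^2$ by (a) or by \eqref{eq:cell}, respectively. Otherwise let
\[
t=\frac{s-ck}{\nu(c-\mu)}>0,\qquad (k',s')=\frac{(k,s)+t(\nu,R)}{1+t}.
\]
Then $s'=ck'$. The function $\Psi(k,s)-s^2$ is jointly convex, being an affine function plus the perspective of $\psi$. So \eqref{eq:ray} gives
\[
-\frac{c^2}4\le\Psi(k',s')\le\frac{\Psi(k,s)+t\Psi(\nu,R)}{1+t}-\frac{t(s-R)^2}{(1+t)^2}.
\]
Since $\Psi(\nu,R)\le0$,
\[
\ell\le(1+t)\frac{c^2}4-\frac{t}{1+t}(s-R)^2 .
\]
If $t\le t_0$, then $\ell\le2\mu^2$ by \eqref{eq:t0}. If $t>t_0$, then $s-R>ck>c^2$ and $t-t_0\le2(s-R)$. It follows that
\[
(t-t_0)\frac{c^2}4\le\frac{(s-R)^2}2\le\frac t{1+t}(s-R)^2,
\]
and again $\ell\le2\mu^2$.

Finally, $\ell\le\min(k^2/4,2\mu^2)\le\mu k/\sqrt2$. This is at most $\mu(k-1)$ for $k\ge4$. For $k\le3$ we use $\lfloor k^2/4\rfloor=k-1$.
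\end{proof}

\subsection{Proof of Theorem \ref{thm:AIR}}
\begin{proof}
Since $\E[\min(Y,q_H)]=q$, we have $\theta\ge q\ge2$ and $q_H\ge q+1$. Also $n\ge2$, because $\nu\ge1/(1-e^{-\theta})>1$. Write $\E[N\mid N>0]=q+\delta$, where
\[
\delta=\frac{q}{e^\theta-1}\le\frac{2}{e^2-1}<\frac13 .
\]

\emph{Step 1: $\Delta>\delta$ at every fixed level $Q\ge1$.} By Remark \ref{rem:empty}, we may compute $\Delta$ with $N$ conditioned to be positive. We apply Lemma \ref{lem:paths} to that law. For $1\le x<q_H$,
\[
\frac{\bar G(x)}{p_x}=\frac{\Prob(Y>x)}{\Prob(Y=x)}\ge\frac2{x+1}+\frac4{(x+1)(x+2)}+\frac8{(x+1)(x+2)(x+3)}\ge\frac2x .
\]
The last inequality is an equality for $x=1$, and the first two terms suffice for $x\ge2$. Part (a) of the lemma now gives $\beta_x\le x\bar G(x)w(x)$, so $\sum_{x<q_H}\beta_x\le J$. For finite $q_H$, part (b) gives $\beta_{q_H}(q_H-q-\delta)\le J$. Since $\nu\le J+\sum_x\beta_x$,
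\[
\Delta\ge\Big(2+\frac1{q_H-q-\delta}\Big)^{-1},
\]
where the fraction is zero for TP.

If $q_H\ge q+2$, then $\Delta\ge5/13>\delta$. If $q_H=q+1$, then
\[
1=\E[(q_H-Y)^+]\ge e^{-\theta}\Big(q+1+q\theta+(q-1)\frac{\theta^2}2\Big)\ge e^{-\theta}(4q+1).
\]
In this case $\delta\le1/4$ and $\Delta\ge3/10>\delta$.

\emph{Step 2: $\E[X]\le q+\delta$.} The ratio
\[
\frac{\Prob(Y>x)}{\Prob(Y=x)}=\sum_{j\ge1}\frac{\theta^j}{(x+1)\cdots(x+j)}
\]
decreases in $x$, and hence so does $\Prob(Y>x)/\Prob(Y>x-1)$. It follows that $\Prob(N>u+v\mid N>u)\le\Prob(N>v\mid N>0)$ for $0\le u<q_H$ and $v\ge0$. Summing over $v$ gives $\E[N-u\mid N>u]\le q+\delta$. Given $Z=u$, the shortfall $X$ is distributed as $N-u$ given $N>u$. This proves the claim.

\emph{Step 3: averaging over levels.} Use a subscript $Q$ for quantities at a fixed level. For $Q\ge1$, Steps 1 and 2 and \eqref{eq:id1} give
\[
q\nu_Q=Q+\E[X]<Q+q+\Delta_Q=q+2AIR_Q .
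\]
Using $(\nu_Q-n)^2\ge0$, we obtain
\begin{equation}
2\nu_Q\,AIR_Q>q\big((2n-1)\nu_Q-n^2\big).\label{eq:tangent}
\end{equation}
This also holds for $Q=0$. Indeed, its right side is then negative, since $\nu_0=1/(1-e^{-\theta})<4/3\le n^2/(2n-1)$. Averaging \eqref{eq:tangent} over the level gives $2n\,AIR>qn(n-1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:matched}}
\begin{proof}
Only the terms $h\,AIR+\omega b=h(AIR+b)+(\omega-h)b$ of \eqref{eq:AC} differ between matched policies. By \eqref{eq:id2},
\[
AIR+b=\frac{nq-1}2+\frac{\Var[S]}{2nq}+\Delta,\qquad b=\frac{q-1}2+\frac{\Var[N]}{2q}.
\]
For $QP(n,q)$, both variances and $\Delta$ vanish. This proves \eqref{eq:gap}. The last claim follows from Theorem \ref{thm:AIR} and the formula for $b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:HPTP}}
\begin{proof}
(a) Consider either policy at a fixed level $Q\to\infty$. The renewal masses $m(i)=\sum_k\Prob(S_k=i)$ are at most $1/(1-p_0)$. Since $p_1>0$, they tend to $1/q$ by the discrete renewal theorem. Thus
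\[
\Prob(X=j)=\sum_{u=0}^Qm(Q-u)p_{u+j}
\]
tends to $\Prob(N\ge j)/q$ and is bounded by $\Prob(N\ge j)/(1-p_0)$. By dominated convergence, $\E[X]\to\E[N(N+1)]/(2q)=b+1$, and $\Var[X]$ stays bounded. Then $\Delta\to b$ by \eqref{eq:lorden}. Since $R_Q=Q+\E[X]$, Eq.~\eqref{eq:id1} gives $AIR_Q=(R_Q-1)/2+o(1)$.

The two levels used to match $(n,q)$ tend to infinity with $n$, and $R_{Q+1}-R_Q=q\,m(Q+1)$ is bounded. Averaging over the level,
\[
AIR=\frac{\E[R_Q\,AIR_Q]}{nq}=\frac{nq-1}2+\frac{\Var[R_Q]}{2nq}+o(1)=\frac{nq-1}2+o(1).
\]
The two limits now follow from \eqref{eq:AC}. They are positive because $0<\sigma_H^2<q$. Here we use \cite[Lemma 4.2]{WCCpure}: if $Y$ is Poisson and $j$ is a positive integer, then the variance of $\min(Y,j)$ is less than its mean.

(b) For both policies $p_0=e^{-\theta}$ and $p_1=\theta e^{-\theta}$, with $\theta=1$ for TP and $\theta>1$ for HP. We have $\nu_0=1/(1-p_0)<2$ and $\nu_1=\nu_0+p_1\nu_0^2$. Moreover $\nu_1=R_1\ge2$, since $\mu=1$. So the match uses level $1$ with probability $(2-\nu_0)/(p_1\nu_0^2)$ and level $0$ otherwise. The expected sum in \eqref{eq:AIR} is $\nu_0$ at level $1$ and zero at level $0$. Hence
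\[
AIR=\frac{2-\nu_0}{2p_1\nu_0}=\frac{e^\theta-2}{2\theta}.
\]
This is strictly increasing for $\theta\ge1$, so $AIR_{TP}<AIR_{HP}$. For $q_H\ge3$,
\[
1=\E[N]>\E[\min(Y,2)]=2-e^{-\theta}(2+\theta).
\]
Thus $e^\theta-2<\theta$, and $AIR_{HP}<1/2=AIR_{QP}$.

(c) Let $Y_t$ be Poisson with mean $t$, let $\Phi$ be the standard normal distribution function, and put $a=1/\sqrt{2\pi}$. Suppose that $t\to\infty$ and $Q=t+x\sqrt t+o(\sqrt t)$. Then
\begin{align}
\sum_{k\ge0}\Prob(Y_{kt}\le Q)&\to1+\Phi(x),\label{eq:clt1}\\
\sum_{k\ge0}\E[(Q-Y_{kt})^+]&=t+a\sqrt t+o(\sqrt t)\qquad\text{if }x=0.\label{eq:clt2}
\end{align}
Indeed, the terms with $k=0$ are $1$ and $Q$. The terms with $k=1$ are given by the central limit theorem and uniform integrability. Those with $k\ge2$ are negligible by the Chernoff bound $\Prob(Y_{kt}\le3kt/4)\le e^{-kt/32}$.

Take the HP with $q_H=\lambda T_H=j$ and level $j-1$, and let $j\to\infty$. Its mean load is
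\[
\mu_j=j-\E[(j-Y_j)^+]=j-a\sqrt j+o(\sqrt j).
\]
Truncation at $j$ does not change $\Prob(S_k=i)$ for $i<j$. So \eqref{eq:clt1} and \eqref{eq:clt2} give $\nu\to3/2$ and $\nu\,AIR_{HP}=j+a\sqrt j+o(\sqrt j)$.

Now take the TP with $\lambda T=\mu_j$, and mix adjacent levels to obtain the same $\nu$. By \eqref{eq:clt1} and monotonicity in $Q$, this is possible for large $j$, and both levels are $\mu_j+o(\sqrt j)$. Hence $\nu\,AIR_{TP}=\mu_j+a\sqrt j+o(\sqrt j)$. Finally, $b_{TP}=\mu_j/2$ and $b_{HP}\ge(\mu_j-1)/2$. Therefore
\[
AC_{HP}-AC_{TP}\ge\Big(\frac{2a}3+o(1)\Big)h\sqrt j-\frac\omega2\to\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Step 1: reductions.} Randomizing the level only averages costs, so we may fix $Q$. By Remark \ref{rem:empty}, it suffices to prove $AC\ge AC^*_{QP}$ when $p_0=0$.

We may also assume $h\le\omega$. Indeed, for $h\ge\omega$, Eq.~\eqref{eq:QP} gives $AC_{QP}(n,q)\ge AC_{QP}(1,nq)$, and the right side does not involve $h$. So lowering $h$ to $\omega$ leaves $AC^*_{QP}$ unchanged and does not increase $AC$.

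Finally, drop the constant $\lambda(c_R+c_D)$, absorb $\lambda$ into $A_R$ and $A_D$, and scale all costs so that $h=2\le\omega$.

\emph{Step 2: the cost of a cycle.} Let $g=AC^*_{QP}$, and define
\[
F(s)=A_R+s(s-1)-gs,\qquad \psi(x)=A_D+(\omega-2)\frac{x(x-1)}2\quad(x=1,2,\ldots).
\]
Extend $\psi$ linearly between the integers, and define $\Psi$ and $\ell$ as in Lemma \ref{lem:round}. That lemma applies, because $\psi$ is convex and
\[
\Psi(n,nq)=nq\big(AC_{QP}(n,q)-g\big)\ge0 .
\]
By \eqref{eq:AC}, \eqref{eq:id2}, Wald's equation and the convexity of $\psi$,
\[
R(AC-g)=\E\Big[F(S)+\sum_{k=1}^K\psi(N_k)\Big]+2\mu J\ge\E[\Psi(K,S)]+2\mu J .
\]

Suppose, for a contradiction, that $AC<g$. Writing $L=\ell(K,S)$, we get
\begin{equation}
\E[L]>2\mu J.\label{eq:contra}
\end{equation}
Since $\Psi$ is jointly convex, we also have $\Psi(\nu,R)\le\E[\Psi(K,S)]<0$. So Lemma \ref{lem:round}(c) applies with the policy's own $\mu$ and $\nu$.

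If $Q=0$, then $K=1$ and $L=0$, contrary to \eqref{eq:contra}. Hence $Q\ge1$, and Lemma \ref{lem:paths} applies. Lemma \ref{lem:round}(a) gives $\E[L]\le\mu\nu/4$, so $\nu>8J$ by \eqref{eq:contra}. By Lemma \ref{lem:paths}(a),
\begin{equation}
\sum_x\beta_x>7J.\label{eq:seven}
\end{equation}

\emph{Step 3: a typical load.} Let $d$ be the largest integer with $\phi(d)\le1/4$. Since $\phi(1)=0$, we have $d\ge1$. Also $\mu\ge d-\phi(d)\ge d-1/4$. Put
\[
\epsilon=\Prob(N>d),\qquad \gamma=\max_{1\le x\le d}\frac{p_x}x .
\]
By Lemma \ref{lem:paths}(b), $\sum_{x>d}\beta_x\le4J$. With \eqref{eq:seven} and $\beta_x\le2\alpha_x$, this gives $\sum_{x\le d}\alpha_x>3J/2$. On the other hand, $\epsilon\le\bar G(x)$ for $x\le d$, so
\[
\epsilon\sum_{x\le d}\alpha_x\le\sum_{x\le d}\frac{p_x}x\,x\bar G(x)w(x)\le\gamma J .
\]
It follows that
\begin{equation}
\epsilon\le2\gamma/3.\label{eq:eps}
\end{equation}
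For $x>d$ we have $\phi(x)\ge1-\epsilon$, so Lemma \ref{lem:paths}(b) gives $\sum_{x>d}\alpha_x\le J/(1-\epsilon)$. Once the stock is zero, the next load ends the cycle and is independent of the past. Therefore
\begin{equation}
\E[K-1;\,Z=0,\,X>d]=\epsilon\sum_x\alpha_x\le\kappa J,\qquad\text{where }\kappa=\gamma+\frac\epsilon{1-\epsilon}.\label{eq:kappa}
\end{equation}

\emph{Step 4: four kinds of cycles.} We partition the sample space into four events.
\begin{itemize}
\item On $B_1=\{X\le d,\ S\ge KX\}$, Lemma \ref{lem:round}(b) with $y=X$ gives $L\le d(S-KX)$. This event is determined by $(K,S)$, so Lemma \ref{lem:paths}(c) gives $\E[L;B_1]\le d\,\E[KZ;B_1]$.
\item On $B_2=\{X\le d,\ S<KX\}$, Lemma \ref{lem:round}(b) gives $L\le(d-1)(KX-S)$. By Lemma \ref{lem:paths}(d), $\E[L;B_2]\le(d-1)J/4$.
\item On $B_3=\{X>d,\ Z\ge1\}$, Lemma \ref{lem:round}(c) gives $\E[L;B_3]\le(\mu/\sqrt2)\,\E[KZ;B_3]$.
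\item On $B_4=\{X>d,\ Z=0\}$, Lemma \ref{lem:round}(c) and \eqref{eq:kappa} give $\E[L;B_4]\le\mu\kappa J$.
\end{itemize}
Since $B_1$ and $B_3$ are disjoint, $\E[L]\le C\mu J$, where
\[
C=\max\Big(\frac d\mu,\frac1{\sqrt2}\Big)+\frac{d-1}{4\mu}+\kappa .
\]

\emph{Step 5: $C\le2$.} Suppose first that $d=1$. Then $\gamma=1-\epsilon$, so $\kappa=1+\epsilon^2/(1-\epsilon)$, and \eqref{eq:eps} gives $\epsilon\le2/5$. Since $\mu\ge1+\epsilon$ and $\sqrt2>1+\epsilon$,
\[
C\le\frac1{1+\epsilon}+1+\frac{\epsilon^2}{1-\epsilon}=2-\frac{\epsilon(1-2\epsilon-\epsilon^2)}{1-\epsilon^2}\le2 .
\]

Now suppose that $d\ge2$. Then $p_1\le\phi(d)\le1/4$, so $\gamma\le\max\{1/4,(1-\epsilon)/2\}\le1/2$. By \eqref{eq:eps}, $\epsilon\le1/3$, and hence $\gamma\le(1-\epsilon)/2$. A second use of \eqref{eq:eps} gives $\epsilon\le1/4$. Therefore
\[
\kappa\le\frac{1-\epsilon}2+\frac\epsilon{1-\epsilon}\le\frac38+\frac13=\frac{17}{24},
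\]
because the middle expression increases with $\epsilon$. Since $\mu\ge d-1/4$ and $d\ge2$,
\[
\frac d\mu+\frac{d-1}{4\mu}\le\frac{5d-1}{4d-1}\le\frac97,\qquad \frac1{\sqrt2}+\frac{d-1}{4\mu}<1 .
\]
Hence $C\le9/7+17/24=335/168<2$.

In both cases $\E[L]\le2\mu J$, contradicting \eqref{eq:contra}. So $AC\ge AC^*_{QP}$. The strict inequality for HP and TP follows because they have $p_0=e^{-\theta}>0$.
\end{proof}

\end{document}
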